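# Overfitting without Noise in Model Prediction for Multi-source Multi-target Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng, Kuzborskij and Mahdavi proposed to serve many target domains with one wide two-layer ReLU network, which maps the mixture weights of $N$ sources to the solution of the weighted empirical risk minimization problem. They state that about $\epsilon^{-(N/2+1)}$ solved problems suffice for risk $\epsilon$, however long the network is trained, and they argue that this is optimal. We determine the worst-case cost of this method almost exactly. Although its labels are noiseless, the network overfits. Trained to convergence, it needs between $\epsilon^{-(N-4)}$ and $\epsilon^{-(N-1)}$ labels, up to logarithms. The lower bound holds even when the solution map is a single ReLU, and it contradicts the stated guarantee for every $N\ge10$. Either early stopping or projection onto the parameter set reduces the exponent to $N/2$, and our lower bounds match this within $O(1/N)$. The two together give the exponent $\frac{N-1}{2}+\frac1N$, which we match within $O(1/N^2)$.

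## 1 Introduction

When many users adapt to the same few data sources, each of them has to train a model on a different mixture of those sources. Let $f_1,\dots,f_N$ be the empirical risks of the sources on a parameter set $\mathcal W\subset\mathbb R^d$. A target with mixture weights $\alpha$ in the simplex $\Delta^N$ needs the solution of the weighted empirical risk minimization (ERM) problem
$$w^*(\alpha)=\arg\min_{w\in\mathcal W}\sum_{j=1}^N\alpha(j)f_j(w).$$
Deng, Kuzborskij and Mahdavi [7] call this family of problems *co-component ERM*. They observe that $w^*$ is Lipschitz for strongly convex losses with bounded gradients, and they propose to learn it. One draws $\alpha_1,\dots,\alpha_n$ from a distribution $\mathcal U$, solves these $n$ problems, and fits a network $h$ to the solutions by gradient descent (GD). The quality of $h$ is measured by
$$\mathcal R(h)=\int\|h(\alpha)-w^*(\alpha)\|^2\,d\mathcal U(\alpha).$$
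With $\kappa^*$ denoting the Lipschitz constant of $w^*$, their guarantee reads as follows.

**Claim ([7, Theorem 3]).** *Take width $m\ge\Omega(n^{8+2/(2+N)})$, step size $\eta\le1/2$, and $T\ge\Omega(n\log n/(N\lambda_0^2\eta))$ steps, where $\lambda_0=N\,\mathrm{polylog}(N,n)$. If the labels are computed accurately enough, then $\mathcal R\le O((\kappa^*)^2d\,n^{-2/(2+N)})$ with probability $0.99$.*

They conclude that prediction is cheaper than solving once there are more than about $\epsilon^{-(N/2+1)}$ targets. They also argue that the rate is optimal, by comparison with the minimax rate of Lipschitz regression. That comparison concerns noisy labels, whereas the labels here are exact. Copying the label of the nearest $\alpha_i$ already has risk $O(n^{-2/(N-1)})$ for every $\mathcal U$ when $N\ge4$ [11, Lemma 6.4]. This leaves open what the network itself achieves.

Earlier work suggests that long training should do no harm. The inconsistency results for kernel and Sobolev interpolation in [6, 13, 18] rely on label noise. Kuzborskij and Szepesvári [14], whose analysis underlies the Claim, stop early in order to handle noise, and their empirical stopping time tends to infinity as the noise vanishes. Li, Zhang and Lin [15] show that noiseless learning rates only improve as regularization is removed. They make spectral assumptions on the input distribution, and near interpolation they require the target to lie in the space of the kernel. Interpolation of rougher targets is studied in approximation theory, with bounds that depend on how evenly the inputs are spread [16]; see also [10].

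We show that the picture changes when $\mathcal U$ is arbitrary. The worst-case risk is then U-shaped in the training time, and for large $N$ training to convergence nearly squares the number of labels required.

**Our contributions**

- We bound the risk along the whole training path, for every $\mathcal U$ and with no factor $d$ (Theorem 1). No separation of the inputs and no eigenvalue condition is needed. Early stopping, projection onto $\mathcal W$, and their combination each improve on the rate in the Claim.
- We prove lower bounds of the same form, on co-component ERM problems with three parameters and condition number three (Theorem 2). They hold at all times simultaneously, so they cover data-dependent stopping rules.
- We show that the Claim fails for $N\ge10$, already for one-dimensional quadratic losses (Corollary 1). We then give nearly matching exponents for the number of labels required by four variants of the method (Corollary 2).

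**Notation** The number of sources $N$ is fixed, and $D=N-1$. The constants $c,C>0$, and those hidden by $\asymp$, depend only on $N$ and may change from line to line. We write $\|v\|_n^2=\frac1n\sum_i\|v(\alpha_i)\|^2$. The Euclidean projection onto $\mathcal W$ is $\mathcal P_{\mathcal W}$, and $\bar{\mathcal R}(h)=\mathcal R(\mathcal P_{\mathcal W}\circ h)$ is the risk after projection.

## 2 Model Prediction by a Wide ReLU Network

An *instance* consists of $\mathcal W$, the losses $f_j$ and the distribution $\mathcal U$.

**Assumption 1.** Each $f_j$ is $\mu_f$-strongly convex and $L_f$-smooth, with $\kappa=L_f/\mu_f$. For some $\Lambda\ge1$, the closed convex set $\mathcal W$ lies in the ball of radius $\Lambda$ about the origin, and $w^*$ is $\Lambda$-Lipschitz. The inputs $\alpha_1,\dots,\alpha_n$ are i.i.d. from $\mathcal U$.

We use the network of [7]. Each of its $d$ outputs has its own hidden layer and equals $\sum_{r=1}^m a_r(u_r^\top\alpha)_+$, with fixed $a_r=\pm1/\sqrt m$. Half of the rows $u_r$ start as independent standard Gaussians. The other half are copies with the opposite sign of $a_r$, so the initial output is zero. With $\eta\in(0,1]$, a step of GD on one output is
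$$u_r\leftarrow u_r-\frac\eta n\sum_{i=1}^n\big(h^{(m)}_t(\alpha_i)-y_i^t\big)\,a_r\,\mathbb I\{u_r^\top\alpha_i>0\}\,\alpha_i .$$
Here $h_t^{(m)}$ is the current network, and $y_i^t$ approximates the relevant coordinate of $w^*(\alpha_i)$. Before each update, the labels are refined by $K$ steps of projected GD with step size $1/L_f$.

The neural tangent kernel [12] of this network is
$$k(\alpha,\alpha')=\alpha^\top\alpha'\;\mathbb P_{g\sim\mathcal N(0,I)}\big(g^\top\alpha>0,\ g^\top\alpha'>0\big).$$
The infinite-width predictor is defined by $h_0=0$ and
$$h_{t+1}=h_t-\frac\eta n\sum_{i=1}^n k(\cdot,\alpha_i)\big(h_t(\alpha_i)-w^*(\alpha_i)\big).$$
Its limit $h_\infty$ is the minimum-norm interpolant. We call $\tau=\eta t$ the *training time*.

We state our theorems for $h_t$. The next proposition, proved in Appendix C, transfers them to networks of polynomial width, because a uniform change of size $\zeta$ moves $\sqrt{\mathcal R}$ and $\sqrt{\bar{\mathcal R}}$ by at most $\zeta$.

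**Proposition 1.** *Let $\zeta\in(0,1]$ and $\tau=\eta T\ge1$. Suppose that*
$$m\ge C\Lambda^4d\log(2d)\,\tau^6/\zeta^2,\qquad K\ge C\kappa\log(2\Lambda d\tau/\zeta).$$
*Then, for every sample, with probability at least $0.99$ over the initialization, $\|h_t^{(m)}(\alpha)-h_t(\alpha)\|\le\zeta$ for all $t\le T$ and $\alpha\in\Delta^N$.*

## 3 Risk along the Training Path

For $p>2$ put $\sigma=p/(p-2)$ and
$$V_p(n,\tau)=\min\big\{\tau^{1/p},\,n^{1/(p-1)}\big\}^{p-2},\qquad \bar V_p(n,\tau)=\min\big\{\tau^{1/(N+2\sigma)},\,n^{1/(N+\sigma)}\big\}^{N-1}.$$
Up to logarithms, both our upper and our lower bounds have the form $\tau^{-2/N}+V_p/n$, with $\bar V_p$ in place of $V_p$ after projection. The first term is underfitting and the second is overfitting. The upper bounds have $p=N$, and the lower bounds have $p\in\{N-3,N-2\}$.

### 3.1 Upper Bound

**Theorem 1.** *Let $N\ge3$ and $n\ge2$. Under Assumption 1, with probability at least $0.99$, for all $t$ with $\tau=\eta t\in[1,\infty]$,*
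$$\mathcal R(h_t)\le C\Lambda^2\Big(\tau^{-2/N}+\frac{V_N(n,\tau)\log^3n}{n}\Big),\qquad \bar{\mathcal R}(h_t)\le C\Lambda^2\Big(\tau^{-2/N}+\frac{\bar V_N(n,\tau)\log^3n}{n}\Big).$$

The proof is in Appendix A. The argument in [7] assumes that the smallest eigenvalue of the kernel matrix is at least $\lambda_0$. For fixed $N$ this eigenvalue tends to zero, because some two inputs become arbitrarily close. We use instead that Lipschitz labels on *any* $n$ points have an interpolant of squared kernel norm $O(n^{1-1/D})$.

### 3.2 Lower Bound

**Theorem 2.** *Let $N\ge6$, $p=2\lfloor N/2\rfloor-2$, and $n,\tau_0\ge C$. There is an instance satisfying Assumption 1 with $d=3$, $\kappa\le3$ and $\Lambda\le C$ such that, with probability at least $0.98$, for all $t\le\infty$,*
$$\mathcal R(h_t)\ge\begin{cases}c\,\tau_0^{-2/N}&\text{if }\eta t\le\tau_0,\\[2pt] c\,\dfrac{V_p(n,\tau_0)}{n\log n}&\text{if }\eta t\ge\tau_0.\end{cases}$$
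*The same statement holds for $\bar{\mathcal R}$ and $\bar V_p$, on another such instance.*

The proof is in Appendix B. Without projection, overfitting already occurs when one estimates a nonnegative mean.

**Corollary 1.** *Let $N$ and $p$ be as in Theorem 2. Let $\mathcal W=[0,1]$ and $f_j(w)=\frac12(w-b_j)^2$ with $(b_j)=(1,-1,0,\dots,0)$, so that $w^*(\alpha)=(\alpha(1)-\alpha(2))_+$. For every $n\ge C$ there is a distribution $\mathcal U$ such that, with probability at least $0.98$,*
$$\mathcal R(h_t)\ge \frac{c\,n^{-1/(p-1)}}{\log n}\qquad\text{whenever }\eta t\ge n^{p/(p-1)}.$$
*If $N\ge10$, this bound also holds with probability at least $0.97$ for the finite network with $\eta=1/2$, $T=\lceil2n^{p/(p-1)}\rceil$, any $m\ge n^8$ and any $K\ge C\log n$.*

For $N\ge10$ we have $1/(p-1)<2/(N+2)$, and these parameter ranges include choices allowed by the Claim. The Claim therefore cannot hold uniformly over $\mathcal U$.

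### 3.3 Phase Transition of Efficiency

A risk of $n^{-1/e}$ means that $\epsilon^{-e}$ labels are needed for risk $\epsilon$.

**Corollary 2.** *Let $N$ and $p$ be as in Theorem 2. For each procedure below, up to logarithmic factors, the risk is $O(\Lambda^2n^{-1/e(N)})$ on every instance and $\Omega(n^{-1/e(p)})$ on some instance with $\Lambda\le C$. Each bound holds with probability at least $0.98$.*

| Procedure | Lower exponent $e(p)$ | Upper exponent $e(N)$ | Gap | Range for $N=20$ |
|---|---|---|---|---|
| Train to convergence | $p-1$ | $N-1$ | at most $3$ | $17$ to $19$ |
| Best stopping time | $\frac N2+1-\frac Np$ | $\frac N2$ | $O(1/N)$ | $9.89$ to $10$ |
| Convergence, then projection | $\frac{N+\sigma}{1+\sigma}$ | $\frac N2$ | $O(1/N)$ | $9.94$ to $10$ |
| Best stopping time, then projection | $1+\frac{N(N-1)}{2N+4\sigma}$ | $\frac{N-1}2+\frac1N$ | $O(1/N^2)$ | $9.54$ to $9.55$ |

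**When prediction pays off.** The accounting of [7] charges one weighted ERM per label. Prediction then pays off once the number of targets exceeds the number of labels. The table therefore replaces their threshold exponent $N/2+1$, which equals $11$ for $N=20$.

**Distance from optimality.** The nearest-neighbor rule has exponent at most $(N-1)/2$. The lower exponent in the last row exceeds this exactly when $3p>2N$, which holds for all $N\ge10$. For these $N$, no stopping rule makes the network rate-optimal, with or without projection.

## 4 Discussion and Conclusions

Exact labels do not remove the need to regularize a model predictor. Stopping at time $n$, or projecting the output, gives risk $\tilde O(n^{-2/N})$ for every distribution of mixture weights. With neither precaution, the exponent of $n$ is roughly halved.

**Other kernels and regularizers** Theorems 1 and 2 use the kernel only through Lemma 1 and the bound $k\le1$. They use the algorithm only through Lemma 2. They therefore also hold for the Laplace kernel, and for ridge regression with penalty $1/\tau$.

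**The exact exponents** Our upper and lower exponents do not coincide, and closing the gaps in the table remains open. The construction of Appendix B needs a derivative of order $p/2$ to have a trace on a hyperplane, which prevents it from reaching $p=N$.

**Scope of the lower bounds** As usual for worst-case bounds, the hard distributions depend on $n$. They are far from uniform, so our results do not conflict with guarantees for evenly spread inputs. We also say nothing about networks that leave the kernel regime.

## A Proof of Theorem 1: Upper Bound

### A.1 Preliminaries

Choose affine coordinates $x\in\mathbb R^D$ on the simplex, centered at its barycenter, with $x_1=b(\alpha(1)-\alpha(2))$ for a constant $b>0$. Scale them so that the image $\Omega$ of the simplex contains $[-3,3]^D$. Put $s=N/2$, so that $2s-D=1$.

Let $|v|_{s,G}$ be the top-order Sobolev–Slobodeckij seminorm on $G$. For integer $s$, its square is $\sum_{|\beta|=s}\int_G|\partial^\beta v|^2$. Otherwise its square is
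$$\sum_{|\beta|=s-1/2}\iint_{G\times G}\frac{|\partial^\beta v(x)-\partial^\beta v(x')|^2}{\|x-x'\|^{D+1}}\,dx\,dx'.$$
The squared seminorm is superadditive over disjoint sets, and $|v(\rho\,\cdot)|^2_{s,G}=\rho\,|v|_{s,\rho G}^2$. We norm $H^s(G)$ by $(\|v\|_{L^2}^2+|v|_{s,G}^2)^{1/2}$.

We use the following standard facts when $G$ is $\Omega$ or a unit cube.

- **(S1)** $H^s(G)$ extends boundedly to $H^s(\mathbb R^D)$ and embeds in the Hölder space $C^{1/2}$. Moreover $\|v\|_{H^s}^2\le C\|v\|_{L^2}\|v\|_{H^N}$ [1].
- **(S2)** For each $v\in H^s(G)$ there is a polynomial $P$ of degree less than $s$ with $\|v-P\|_\infty\le C|v|_{s,G}$. This follows from [9] and (S1).
- **(S3)** The unit ball of $H^s(G)$ has a $\gamma$-net in the supremum norm of log-cardinality at most $C\gamma^{-D/s}$ [5].

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. For vector-valued functions, squared norms are summed over coordinates. By Cauchy–Schwarz, the inequality in (S1) then holds with a constant independent of $d$.

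### A.2 Technical Lemmas

Versions of the first lemma on the sphere are well known [3, 4]. We include a proof for this kernel and this domain.

**Lemma 1.** *$\mathcal H=H^s(\Omega)$, with equivalent norms.*

*Proof.* For a finitely supported signed measure $\mu$ on $\Omega$, let $|\mu|_*$ be its norm as a functional on $H^s(\Omega)$. By (S1),
$$|\mu|_*^2\asymp\int|\hat\mu(\xi)|^2(1+\|\xi\|^2)^{-s}d\xi.$$
Two kernels with comparable quadratic forms have the same space, with equivalent norms [2]. It is therefore enough to show that $\iint k\,d\mu\,d\mu\asymp|\mu|_*^2$.

Put $E(\mu)=\mathbb E_g\,\mu(\{g^\top\alpha>0\})^2$. The random halfspace has the form $\{\omega^\top x>r\}$, where $(\omega,r)$ has a positive continuous density on $\mathbb S^{D-1}\times\mathbb R$.

Suppose first that $\mu(\Omega)=0$. Then $\mu(\{\omega^\top x>r\})$ vanishes for $|r|>C$. Plancherel's identity in $r$ and polar coordinates give
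$$E(\mu)\asymp\iint\mu(\{\omega^\top x>r\})^2\,dr\,d\omega\asymp\int|\hat\mu(\xi)|^2\|\xi\|^{-N}d\xi\asymp|\mu|_*^2 .$$
The last step uses $|\hat\mu(\xi)|=|\int(e^{-i\xi^\top x}-1)d\mu|\le C\|\xi\|\,|\mu|_*$ for $\|\xi\|\le1$.

For general $\mu$, both $\sqrt{E(\mu)}$ and $|\mu|_*$ are at least $c|\mu(\Omega)|$. Subtracting the mass $\mu(\Omega)$ at the origin thus gives $E(\mu)\asymp|\mu|_*^2$ again. Finally,
$$\iint k\,d\mu\,d\mu=\sum_jE(\alpha(j)\mu)\asymp\sum_j|\alpha(j)\mu|_*^2\asymp|\mu|_*^2,$$
because multiplication by $\alpha(j)$ is bounded on $H^s(\Omega)$ and $\sum_j\alpha(j)=1$. ∎

**Lemma 2 (Basic inequality for GD).** *For labels $y$, any $u\in\mathcal H^d$ and $\tau=\eta t>0$,*
$$\|h_t-y\|_n^2+\frac{\|h_t-u\|_{\mathcal H}^2}{\tau}\le\|u-y\|_n^2+\frac{\|u\|_{\mathcal H}^2}{\tau}.$$

*Proof.* The function $F(h)=\frac12\|h-y\|_n^2$ is convex and $1$-smooth on $\mathcal H^d$. Hence $F(h_j)$ is nonincreasing in $j$, and
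$$2\eta\,(F(h_{j+1})-F(u))\le\|h_j-u\|_{\mathcal H}^2-\|h_{j+1}-u\|_{\mathcal H}^2.$$
Sum over $j<t$. ∎

We treat finite $t$ below. The case $t=\infty$ follows by taking limits.

**Lemma 3 (Interpolation without separation).** *Let $y:\Delta^N\to\mathbb R^d$ be $1$-Lipschitz with $\|y\|_\infty\le1$.*

(a) *For $\delta\in(0,1]$ there is $u$ with $\|u-y\|_\infty\le C\delta$ and $\|u\|_{\mathcal H}^2\le C\delta^{2-N}$.*

(b) *For any $n$ points there is $u$ that equals $y$ at these points and satisfies $\|u-y\|_\infty\le Cn^{-1/D}$ and $\|u\|_{\mathcal H}^2\le Cn^{1-1/D}$.*

*Proof.* Extend $y$ to $\mathbb R^D$ by composing it with the projection onto $\Omega$. Let $y_j$ be its convolution with a standard mollifier of radius $2^{-j}$, and let $e_j=y_{j+1}-y_j$. Then $\|y_j-y\|_\infty\le C2^{-j}$, and the derivatives of $e_j$ of order $r\le N$ have Euclidean norm at most $C2^{j(r-1)}$.

By (S1), $\|e_j\|_{\mathcal H}^2\le C2^{j(N-2)}$. Since $\|y_0\|_{\mathcal H}\le C$, summing norms gives $\|y_J\|_{\mathcal H}^2\le C2^{J(N-2)}$. This proves (a).

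For (b), let $\chi_j$ be the indicator of the $2^{1-j}$-neighborhood of the points, mollified at radius $2^{-j}$. It equals one at the points, and its derivatives of order $r\le N$ are at most $C2^{jr}$. Its support has volume at most $Cn2^{-jD}$. By (S1),
$$\|\chi_je_j\|_{\mathcal H}^2\le C\,2^{j(N-2)}\,n2^{-jD}=Cn2^{-j}.$$
Choose $2^J\asymp n^{1/D}$ and put $u=y_J+\sum_{j\ge J}\chi_je_j$. At the given points the series telescopes to $y$. Both bounds follow by summing geometric series. ∎

**Lemma 4 (Generalization).** *With probability at least $0.99$, all $v\in\mathcal H^d$ satisfy*
$$\int\min\{1,\|v\|^2\}\,d\mathcal U\le C\|v\|_n^2+\frac{C\log^3n}{n}\big(1+\|v\|_{\mathcal H}^{2D/N}\big),\tag{1}$$
$$\int\|v\|^2\,d\mathcal U\le C\|v\|_n^2+\frac{C\log^3n}{n}\|v\|_{\mathcal H}^2.\tag{2}$$

*Proof.* We use [19, Theorem 1] for the squared loss. It implies the following for a class of $[0,1]$-valued functions with worst-case Rademacher complexity $\mathfrak R_n$. With probability at least $1-\delta$, every member $\phi$ satisfies
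$$\int\phi^2d\mathcal U\le2\|\phi\|_n^2+C\big(\mathfrak R_n^2\log^3n+\log(1/\delta)/n\big).$$
Take the class $\{\min(1,|v|):\|v\|_{\mathcal H}\le R\}$ with $R\ge1$. By (S3) and Dudley's entropy bound,
$$\mathfrak R_n\le\frac C{\sqrt n}\int_0^1(R/\gamma)^{D/N}d\gamma\le\frac{CR^{D/N}}{\sqrt n}.$$
A union bound over $R=2^j\le2n$ proves (1) for scalar $v$, since (1) is trivial when $\|v\|_{\mathcal H}>n$.

For vector-valued $v$, apply the scalar inequality to $g^\top v$ and average over $g\sim\mathcal N(0,I_d)$. On the left, use $\mathbb E\min\{1,(g^\top z)^2\}\ge c\min\{1,\|z\|^2\}$. On the right, use Jensen's inequality.

For (2), apply (1) to each nonzero coordinate divided by its $\mathcal H$-norm. This function is bounded by one, so the truncation has no effect. Rescale and sum over coordinates. ∎

### A.3 Proof of Theorem 1

By homogeneity, assume $\Lambda=1$. Note that $\bar V_N=V_N^{D/N}\ge1$. We choose $u$ from Lemma 3 with $y=w^*$, and put $v=h_t-u$.

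If $\tau\le n^{N/D}$, use part (a) with $\delta=\tau^{-1/N}$. Lemma 2 gives
$$\|v\|_n^2+\|u-w^*\|_\infty^2\le C\tau^{-2/N},\qquad\|v\|_{\mathcal H}^2\le C\tau^{1-2/N}=CV_N.$$
If $\tau>n^{N/D}$, use part (b). Then $\|u-w^*\|_n=0$, and Lemma 2 gives
$$\|v\|_n^2+\|u-w^*\|_\infty^2\le Cn^{-2/D}\le C\bar V_N/n,\qquad\|v\|_{\mathcal H}^2\le Cn^{1-1/D}=CV_N.$$
In both cases, (2) yields the bound on $\mathcal R$. Inequality (1) yields the bound on $\bar{\mathcal R}$, because pointwise
$$\|\mathcal P_{\mathcal W}h_t-w^*\|\le2\min\{1,\|v\|\}+\|u-w^*\|.\qquad∎$$

## B Proof of Theorem 2: Lower Bound

### B.1 Proof Sketch

Let $q=p/2$, so that $2\le q\le s-1$. Place inputs on $q+1$ parallel layers at spacing $\theta$, with labels $0,\dots,0,\theta$. These labels come from a Lipschitz function. They also agree with a polynomial of degree $q$ whose size at unit distance is about $\theta^{1-q}$.

The norm of the GD iterate is at most a constant times the norm of this polynomial. A function of such norm cannot fit the labels and then return to zero quickly, so it is large away from the layers. About $\theta^{1-p}$ inputs suffice to force this. We give the region away from the layers so little mass that it is not sampled.

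Projection limits the damage to a constant per test point. In that case we repeat the construction in many small cells.

### B.2 Technical Lemmas

**Lemma 5 (Realization by co-component ERM).** *For $i=1,2$, let $\delta_i\in(0,1]$ and let $\psi_i:\mathbb R\to\mathbb R$ be smooth with $|\psi_i^{(r)}|\le\delta_i^{1-r}$ for $r=0,1,2$. There are losses on $\mathcal W=[-b,b]\times[-1,1]^2$ with $\kappa\le3$, $\Lambda\le C$ and*
$$w^*=\big(x_1,\ \psi_1(x_1)/8,\ \psi_2(x_1)/8\big).$$

*Proof.* For $z=(z_0,z_1,z_2)$ put
$$\Phi(z)=\tfrac12\|z\|^2+\tfrac18\sum_{i=1}^2\delta_i\,\psi_i(z_0)\sin(z_i/\delta_i).$$
Each perturbation contributes a $2\times2$ Hessian block with entries at most $1/8$ in absolute value. Thus $\frac12I\preceq\nabla^2\Phi\preceq\frac32I$, and the convex conjugate $\Phi^*$ is $\frac23$-strongly convex and $2$-smooth.

Let $f_j(w)=\Phi^*(w)-b\,b_jw_0$ with $(b_j)=(1,-1,0,\dots,0)$. The mixture is $\Phi^*(w)-x_1w_0$. Its minimizer is $\nabla\Phi(x_1,0,0)$, which is the stated point and lies in $\mathcal W$. ∎

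The coordinates of $h_t$ evolve separately, so the remaining lemmas concern a scalar target $y$. Let $S=[-3,-2]^D$.

**Lemma 6 (Underfitting).** *Let $\tau_0\ge1$ and $\delta=c_0\tau_0^{-1/N}$, where $c_0$ is a small enough constant. Let $y=\frac\delta8\sin(x_1/\delta)$. For every sample and every $t$ with $\eta t\le\tau_0$,*
$$\int_S\min\{\tfrac12,|h_t-y|\}^2dx\ge c\,\delta^2.$$

*Proof.* Lemma 2 with $u=0$ gives $\|h_t\|_{\mathcal H}^2\le\tau_0\delta^2$. Let $\Gamma$ be the $N$-th forward difference in $x_1$ with step $\pi\delta$. Its Fourier multiplier is at most $C(\delta\|\xi\|)^s$ in absolute value. After extending $h_t$ to $\mathbb R^D$, we get
$$\|\Gamma h_t\|_{L^2}^2\le C\delta^N\tau_0\delta^2=Cc_0^N\delta^2.$$
On the other hand, $\Gamma y=(-2)^Ny$ and $|y|\le1/2$. With $\mathbf e=(1,0,\dots,0)$, it follows that
$$|y(x)|\le2^{-N}|\Gamma h_t(x)|+\max_{0\le i\le N}\min\{\tfrac12,|h_t-y|\}(x+i\pi\delta\,\mathbf e).$$
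Square and integrate over $\{x\in S:x_1\le-5/2\}$. For small $c_0$, all shifted points stay in $S$, the left side gives at least $c\delta^2$, and the term with $\Gamma h_t$ can be absorbed. ∎

Let $Q=(-\frac12,\frac12)^D$, with points written as $(x_1,z)$. For $\theta\le1/(4q)$ define
$$L_zv=\theta^{-q}\sum_{i=0}^q(-1)^i\binom qi\,v\big((1-i)\theta,z\big).$$

**Lemma 7 (One cell).** *For every $B\ge1$ there are $c_B\in(0,1]$ and $C_B$, depending only on $B$ and $N$, with the following property. For each $\theta\le1/(4q)$ there are points $z_1,\dots,z_\ell$ with $\ell\le C_B\theta^{1-p}$ such that $L=\frac1\ell\sum_jL_{z_j}$ satisfies, for all $v\in H^s(Q)$,*
$$|v|_{s,Q}\le B\ \text{ and }\ Lv\ge\tfrac12\quad\Longrightarrow\quad\int_Q\min\{1,v^2\}\,dx\ge c_B.$$

*Proof.* The coefficients of $L_z$ sum to zero, so the Hölder embedding gives $\|L_z\|\le C\theta^{1/2-q}$ in the dual of $H^s(Q)$. Let $\bar L=\int L_z\,dz$. We use Maurey's sampling argument [17]. For independent uniform $z_j$,
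$$\mathbb E\|L-\bar L\|^2\le C\theta^{1-p}/\ell.$$
We can therefore fix $\ell\le C_B\theta^{1-p}$ points with $\|L-\bar L\|\le1/(8(B+1))$.

Put $\bar v(x_1)=\int v(x_1,z)\,dz$. Since $q+1\le s$, we have $\|\bar v\|_{H^{q+1}}\le C\|v\|_{H^s}$. On an interval, $H^{q+1}$ embeds compactly in $C^q$. The mean value theorem for differences and Ehrling's inequality then give
$$|\bar Lv|\le\|\bar v^{(q)}\|_\infty\le\frac{\|v\|_{H^s}}{8(B+1)}+C_B'\|v\|_{L^2}.$$
Under the hypotheses on $v$, it follows that
$$\frac12\le\frac{\|v\|_{L^2}+B}{4(B+1)}+C_B'\|v\|_{L^2}.$$
Hence $\|v\|_{L^2}\ge\min\{1,1/(4C'_B)\}$.

By (S2) and the equivalence of norms on polynomials, $\|v\|_\infty\le C(\|v\|_{L^2}+B)\le C_B''\|v\|_{L^2}$. To conclude, integrate the inequality $\min\{1,v^2\}\ge v^2/\max\{1,\|v\|_\infty^2\}$. ∎

**The hard distribution.** The proof of Lemma 8 specifies a constant $B$ depending only on $N$. Given $B$, put $a=c_B/4$ and $\gamma=a^{2N}/200$. Let $1/\rho$ be a positive integer and let $\theta\le a/(2q)$.

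The *cells* are the cubes $\rho(2j+Q)$ for $j\in\{0,\dots,1/\rho-1\}^D$. Their doubles $\rho(2j+2Q)$ are disjoint, lie in $\Omega$, and avoid $S$. Into each cell we copy two subsets of $Q$:

- the *atoms* $((1-i)\theta,z_l)$ for $0\le i\le q$ and $l\le\ell$, where the atoms with $i=0$ are called *top atoms*;
- the *test region* $\{x\in Q:|x_1|\ge a\}$.

Let $\mathcal U_1$, $\mathcal U_2$ and $\mathcal U_3$ be uniform on all atoms, on all test regions, and on $S$, respectively. Set
$$\mathcal U=\tfrac12\,\mathcal U_1+\nu\,\mathcal U_2+(\tfrac12-\nu)\,\mathcal U_3,\qquad\nu=\gamma\rho^{-D}/n.$$
Under the condition on $n$ in the next lemma, $\nu\le1/4$.

**Lemma 8 (Overfitting).** *Let $A>0$. Suppose that $y=A\theta^q$ on the top atoms and that $y=0$ on the other atoms and on $S$. If $\rho<1$, suppose also that $y=0$ on the test regions. Let $n\ge C\rho^{-D}\theta^{1-p}\log n$. Then, with probability at least $0.98$,*
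$$\int\min\{A^2,h_t^2\}\,d\mathcal U_2\ge cA^2\qquad\text{whenever }\tau=\eta t\ge C\rho^{-N}\theta^{-p}.$$

*Proof.* There are $Z=(q+1)\ell\rho^{-D}$ atoms. By a Chernoff bound, with probability at least $0.99$ every atom is drawn at least $n/(4Z)$ times. By Markov's inequality, with probability at least $0.99$ at most a fraction $100\gamma$ of the cells receive a sample in their test region. If $\rho=1$, this means that no cell does. We work on the intersection of these two events.

*Step 1: an interpolant of small norm.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-\frac12,\frac12]$, and supported in $(-1,1)$. Put
$$\phi(x)=\frac1{q!}\prod_{i=0}^{q-1}(x_1+i\theta)\prod_{r=1}^D\chi(x_r).$$
This function equals $\theta^q$ on the top atoms of $Q$ and vanishes on the other atoms. Its derivatives up to order $N$ are bounded by $C$. The function $\phi(x)\chi(x_1/a)$ has the same values on the atoms and vanishes on the test region. Its derivatives up to order $N$ are bounded by $Ca^{-N}$.

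Define $u$ on each doubled cell as $A$ times a rescaled copy of one of these two functions. Use the second exactly when the test region of the cell was sampled. Put $u=0$ elsewhere. Then $u$ interpolates the sample, $\|u\|_{L^2}^2\le CA^2$, and
$$\|u\|_{H^N}^2\le CA^2\rho^{-2N}(1+100\gamma a^{-2N})\le CA^2\rho^{-2N}.$$
By (S1), $\|u\|_{\mathcal H}^2\le C_0A^2\rho^{-N}$. Our choice of $\gamma$ makes $C_0$ independent of $B$.

*Step 2: most cells satisfy the hypotheses of Lemma 7.* Lemma 2 and the bound on the atom counts give
$$\|h_t\|_{\mathcal H}^2\le4C_0A^2\rho^{-N},\qquad\int(h_t-y)^2d\mathcal U_1\le4C_0A^2\rho^{-N}/\tau.\tag{3}$$
Let $v_j(x)=h_t(\rho(2j+x))/A$. By scaling and superadditivity, the average of $|v_j|_{s,Q}^2$ over the cells is at most $\rho^{N}A^{-2}|h_t|_{s,\Omega}^2\le C_1$. Here $C_1\ge1$ is independent of $B$. We now fix $B=2\sqrt{C_1}$. Then at least three quarters of the cells have $|v_j|_{s,Q}\le B$.

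Applied to the rescaled labels $y/A$, the functional $L$ gives $1$. By (3) and Cauchy–Schwarz, the average of $|Lv_j-1|^2$ is at most $C\theta^{-p}\rho^{-N}/\tau\le1/16$. So at least three quarters of the cells have $Lv_j\ge1/2$.

*Step 3: conclusion.* Lemma 7 applies to at least half of the cells. The complement of the test region in $Q$ has volume $2a=c_B/2$. In each such cell, the integral of $\min\{1,v_j^2\}$ over the test region is therefore at least $c_B/2$. Averaging over the cells proves the lemma. ∎

### B.3 Proof of Theorem 2

Fix a smooth function $\beta$ supported in $(0,2)$, with $\beta(1)>0$ and $|\beta|,|\beta'|,|\beta''|\le1$. Apply Lemma 5 with
$$\delta_1=\rho\theta,\qquad\psi_1(x_1)=\delta_1\sum_{j=0}^{1/\rho-1}\beta\Big(\frac{x_1-2\rho j}{\delta_1}\Big),$$
$$\delta_2=c_0\tau_0^{-1/N},\qquad\psi_2(x_1)=\delta_2\sin(x_1/\delta_2),$$
and use the distribution $\mathcal U$ constructed above. Projection onto $\mathcal W$ clips each of the last two coordinates to $[-1,1]$.

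*Short training.* Let $\eta t\le\tau_0$. With or without clipping, the error in the coordinate $y=\psi_2/8$ is at least $\min\{\frac12,|h_t-y|\}$. Since $\mathcal U\ge\frac14\mathcal U_3$, Lemma 6 gives the bound $c\tau_0^{-2/N}$ for both risks.

*Long training.* Let $\eta t\ge\tau_0$. The coordinate $\psi_1/8$ vanishes on the test regions and satisfies the hypotheses of Lemma 8 with
$$A=\beta(1)\,\rho\,\theta^{1-q}/8.$$
It remains to choose $\rho$ and $\theta$. Put $n'=n/\log n$. Both choices below satisfy $\theta\le a/(2q)$ once $n,\tau_0\ge C$.

For $\mathcal R$, take $\rho=1$ and $1/\theta=c\min\{\tau_0^{1/p},(n')^{1/(p-1)}\}$. For small $c$, the conditions of Lemma 8 hold, and
$$\mathcal R(h_t)\ge c\,\nu A^2\ge\frac{c\,\theta^{2-p}}{n}\ge\frac{c\,V_p(n,\tau_0)}{n\log n}.$$

For $\bar{\mathcal R}$, take $\theta=\rho^{1/(q-1)}$, so that $A=\beta(1)/8\le1$. The conditions of Lemma 8 become $\tau_0\ge C\rho^{-(N+2\sigma)}$ and $n'\ge C\rho^{-(N+\sigma)}$. They hold for $1/\rho=\lfloor c\,\bar V_p(n',\tau_0)^{1/D}\rfloor$. Hence
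$$\bar{\mathcal R}(h_t)\ge c\,\nu A^2\ge\frac{c\,\rho^{-D}}{n}\ge\frac{c\,\bar V_p(n,\tau_0)}{n\log n}.\qquad∎$$

### B.4 Proofs of the Corollaries

*Corollary 1.* Take $\rho=1$ and $1/\theta=c(n/\log n)^{1/(p-1)}$. The target $(x_1)_+/b$ satisfies the hypotheses of Lemma 8 with $A=\theta^{1-q}/b$. Since the target is bounded by one and $A\to\infty$,
$$\mathcal R(h_t)\ge\nu(cA^2-1)\ge c\,n^{-1/(p-1)}/\log n.$$
If $N\ge10$, then $p\ge8$. Proposition 1 with $\zeta=n^{-1/2}$ requires only $m\ge Cn^{55/7}$ and $K\ge C\log n$. Finally, $\zeta^2$ is negligible against the lower bound. ∎

*Corollary 2.* For the first and third rows, take $\tau=\infty$ in Theorem 1 and $\tau_0=n^2$ in Theorem 2. The minimum defining $V$ or $\bar V$ is then attained by the term in $n$.

For the other two rows, take $\tau\asymp n^{N/(2e(N))}$ in Theorem 1 and $\tau_0=n^{N/(2e(p))}$ in Theorem 2. Since $2p\ge N$, the minimum is attained by the term in the training time. Up to logarithms, the underfitting and overfitting terms are then both of order $n^{-1/e}$. ∎

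## C Proof of Proposition 1: Finite Width

We follow the usual argument that few neurons change their activation [8, 14], in a form that needs no eigenvalue bound. Fix one output coordinate and let $\epsilon_m=C\sqrt{\log(2d)/m}$. By the Vapnik–Chervonenkis inequality, with probability at least $1-0.01/d$ the initial rows satisfy the following, uniformly in $\alpha$, $\alpha'$ and $r\ge0$:

- the fraction of rows active on both $\alpha$ and $\alpha'$ is within $\epsilon_m$ of its expectation;
- the fraction of rows $u$ with $|u^\top\alpha|\le r\|\alpha\|$ is at most $r+\epsilon_m$.

Every label error is at most $\xi=2\Lambda(1-1/\kappa)^{K/2}$. Put $r_0=3\Lambda\tau/\sqrt m$ and $E=12\Lambda(r_0+\epsilon_m)+\xi$. The assumptions on $m$ and $K$ give $E\le\zeta/(2\sqrt d\,\tau^2)$.

We show by induction that the network's residual has $\|\cdot\|_n$-norm at most $3\Lambda$. This holds at step zero. Suppose it holds through step $t<T$. Then each row moves by at most $3\Lambda\eta/\sqrt m$ per step, and by at most $r_0$ in total. On any given input, all but a fraction $r_0+\epsilon_m$ of the rows therefore keep their initial activation.

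Consider the one-step change of the output at $\alpha$, and make four replacements:

1. Freezing the activations on $\alpha$ at their initial values costs at most $6\Lambda\eta(r_0+\epsilon_m)$.
2. Freezing the activations on the $\alpha_i$ costs at most $3\Lambda\eta(r_0+\epsilon_m)$.
3. Replacing the resulting empirical kernel by $k$ costs at most $3\Lambda\eta\epsilon_m$.
4. Replacing the labels by the exact ones costs at most $\eta\xi$.

Thus $e_j=h_j^{(m)}-h_j$ satisfies, for all $j\le t$ and all $\alpha$,
$$\Big|e_{j+1}(\alpha)-e_j(\alpha)+\frac\eta n\sum_ik(\alpha,\alpha_i)e_j(\alpha_i)\Big|\le\eta E.\tag{4}$$
On the sample, the linear part of this recursion is nonexpansive. Hence $\|e_{t+1}\|_n\le\tau E\le\Lambda$. The residual of $h_{t+1}$ has norm at most $\Lambda$, and $\xi\le\Lambda$, so the induction closes.

Summing (4) now gives $|e_t(\alpha)|\le\tau(\tau E+E)\le\zeta/\sqrt d$ for all $t\le T$ and all $\alpha$. A union bound over the $d$ coordinates completes the proof. ∎
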